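\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}

\begin{document}

\title{Optimal online green bin packing for expensive energy\\
or item sizes of sublinear precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em green bin packing} (GBP), a used bin of load $x\le 1$ costs
$1+\beta\max\{0,x-G\}$; taking $\beta=0$ gives classic bin packing.
For all fixed rational $\beta$ and $G$, we define a number $R=R(\beta,G)$ and prove
that it can be computed to any accuracy.
No online algorithm, even a randomized one, has asymptotic competitive ratio below $R$.
For every $\epsilon>0$, a deterministic polynomial-time online algorithm pays at most
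$(R+\epsilon)OPT+O(b)$ whenever distinct item sizes differ by at least $2^{-b}$,
where the hidden constant depends on $\beta$, $G$ and $\epsilon$.
Thus $R$ is the optimal ratio, with or without randomization, for sizes of $o(OPT)$ bits.
This includes classic bin packing with such sizes.
If $\beta G\ge 1$ and $\beta(1-G)>1$, then $R$ is the optimal ratio with no restriction
on the sizes. Our procedure for computing $R$ is far too slow to give numerical values.
We also show that the known hardness bound for offline GBP is tight, up to an arbitrary
$\epsilon>0$, for all fixed rational $\beta$ and $G$.
\end{abstract}

\section{Introduction}

{\em Bin packing} (BP) asks for a partition of items with sizes in $(0,1]$ into few bins
of capacity $1$. Bibbens et al.~\cite{BSS25} added an energy charge to this model.
In their {\em green bin packing} (GBP) problem, each used bin costs $1$, its first $G$
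units of load are free, and further load is charged at rate $\beta$.
Gong and Mumey~\cite{GM26} continued the study of the offline version.
Both papers leave open the best ratio that can be achieved for a given pair $(\beta,G)$.
We study this question, mainly in the {\em online} setting, where each item must be
packed before the next one is revealed.

\subsection{Online BP and GBP}

The optimal asymptotic competitive ratio is unknown even for BP.
The traditional lower bounds present a few long {\em batches} of identical items and
bound the behavior of the algorithm by a linear program~\cite{Vli92}.
Such inputs give $\frac{248}{161}\approx 1.54037$~\cite{BBG12}.
Balogh et al.\ obtained $1.54278$ for deterministic algorithms by adaptively choosing
sizes that are extremely close to each other~\cite{BBD21}, and they designed an algorithm
with ratio $1.57829$~\cite{BBD18}.
See~\cite{Mar26} for recent work on both sides and on the limits of these methods.

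For GBP, Bibbens et al.~\cite{BSS25} analyze Next Fit, Worst Fit, Almost Any Fit and
Harmonic, with modified capacities when $\beta G>1$.
Their bounds do not meet in general. As $\beta G$ grows, their best upper bound tends to
$1.75$, while their general lower bound tends to $1.5$.

G\"unther et al.~\cite{GMM13} proposed another way to close such gaps.
A {\em competitive-ratio approximation scheme} takes $\epsilon>0$ and constructs an online
algorithm whose ratio is within $\epsilon$ of the best possible.
The work closest to ours is that of Chen, Ye and Zhang~\cite{CYZ15}, who gave such a
scheme for BP with integer sizes and a given integer capacity.
Treating one finite set of sizes at a time leaves two difficulties.
Larger sets give larger lower bounds, with no rule for when to stop, and the additive
term of the algorithm depends on the set.
Rounding to a fixed grid does not help, because an arbitrarily small increase of the
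sizes can raise the optimum by a constant factor.
Offline, one avoids this by linear grouping~\cite{FL81}, which needs the whole input.

\subsection{Offline GBP}

Unless P=NP, offline GBP has no absolute approximation ratio below
\begin{equation}\label{eq:alpha}
\alpha(\beta,G)=\frac{1.5+\beta(1-G)}{1+\beta(1-G)};
\end{equation}
see~\cite[Theorem~5.4]{BSS25}, and~\cite{GJ79} for $\beta=0$.
Gong and Mumey~\cite{GM26} gave an asymptotic approximation scheme and a
$\frac32$-approximation. They asked whether~(\ref{eq:alpha}) is tight for parameters
other than $\beta=0$ or $G=1$.

\subsection{Our contributions}

Fix rational $\beta\ge0$ and $G\in[0,1]$.
The {\em precision} $b(I)$ of an input $I$ is the least positive integer $b$ such that any
two distinct sizes in $I$ differ by at least $2^{-b}$.
Fractions with $w$-bit denominators have precision at most $2w$.
We define a number $R=R(\beta,G)$ and prove the following for every $\epsilon>0$.
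\begin{itemize}
\item[1.] There is a finite set of rational sizes on which every online algorithm, even a
randomized one, has asymptotic ratio above $R-\epsilon$ (Theorem~\ref{thm:lower}).
\item[2.] One can construct a deterministic polynomial-time online algorithm of cost at
most $(R+\epsilon)OPT(I)+C\,b(I)$, where $C=C(\beta,G,\epsilon)$.
It is told neither the sizes, nor $b(I)$, nor the length of $I$ in advance
(Theorem~\ref{thm:upper}).
\item[3.] $R$ can be computed within $\epsilon$ (Theorem~\ref{thm:compute}).
\item[4.] If $\beta G\ge1$ and $\beta(1-G)>1$, the term $C\,b(I)$ can be replaced by a
constant (Theorem~\ref{thm:soft}). For each $G\in(0,1)$, this covers all sufficiently
large $\beta$.
\end{itemize}
Consequently, on inputs of precision $o(OPT)$, randomization does not help, and lower
bounds built from batches come arbitrarily close to the optimal ratio.
Any adversary that forces a ratio above $R$ needs precision $\Omega(OPT)$.
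These statements include BP, for which $\frac{248}{161}\le R\le1.57829$
by~\cite{BBG12,BBD18}. We do not determine the optimal ratio of BP for unrestricted
precision, and we obtain no new numerical bound for it.

The number $R$ is the supremum of the values of games with finitely many rounds and real
sizes. Each value is computable by Tarski's theorem.
The main step shows that one game, whose number of rounds depends only on $\beta$ and
$\epsilon$, suffices for inputs of any length and with many distinct sizes.
We distribute the input among many copies of this game so that a typical copy receives a
representative sample of it. The distribution is online and deterministic.

Finally, we give an offline $(\alpha(\beta,G)+\epsilon)$-approximation for fixed $\beta$
and $G$ (Theorem~\ref{thm:offline}). Up to $\epsilon$, this answers the question
of~\cite{GM26}.

Section~2 sets up the notation. Section~3 introduces the game and proves the lower bound,
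and Section~4 gives the matching algorithm.
Section~5 removes the dependence on the precision when energy is expensive.
Section~6 treats the offline problem, and Section~7 lists open questions.

\section{Preliminaries}

Throughout, $\beta\ge0$ and $G\in[0,1]$ are fixed rationals. We write
\[
c(x)=1+\beta\max\{0,x-G\},\qquad K=1+\beta .
\]
On $[0,1]$, the function $c$ is non-decreasing and lies between $1$ and $K$.
Adding one item to a packing therefore raises its cost by at most $K$.

\begin{problem}
{\em (Online GBP)}
Items with sizes in $(0,1]$ arrive one at a time. Each must be assigned at once, and
permanently, to a bin of capacity $1$. The goal is to minimize the sum of $c(x)$ over the
loads $x$ of the nonempty bins.
\end{problem}

Let $A(I)$ be the cost of an algorithm $A$ on $I$, and let $OPT(I)$ be the offline optimum.
The {\em asymptotic ratio} of $A$ on a class of inputs is the upper limit of
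$\mathbb E[A(I)]/OPT(I)$ as $OPT(I)\to\infty$ within the class.
The input is fixed before any random choices are made.
The {\em optimal ratio} is the infimum of the asymptotic ratios of online algorithms.
Sizes may be real, and statements about running time refer to rational sizes.

We compare our algorithms with the usual configuration linear program.

\begin{definition}
A {\em weighted list} $\mu$ consists of sizes $s_1,\ldots,s_t\in(0,1]$ with weights
$\mu_1,\ldots,\mu_t\ge0$. We write $\mu(\theta)$ for the total weight of the sizes larger
than $\theta$. A {\em pattern} is a nonzero vector $p\in\mathbb Z_{\ge0}^t$ with
$p\cdot s\le1$, and
\[
LP(\mu)=\min\Big\{\sum_p z_p\,c(p\cdot s):\ \sum_p z_p\,p_i\ge\mu_i
\mbox{ for all } i,\ z\ge0\Big\}.
\]
An ordinary list of items is a weighted list with unit weights.
\end{definition}

\begin{lemma}\label{lem:lp}
Let $\mu$ and $\nu$ be weighted lists.
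\begin{itemize}
\item[1.] If $d\ge0$ and $\mu(\theta)\le\nu(\theta)+d$ for all $\theta\ge0$, then
$LP(\mu)\le LP(\nu)+Kd$.
\item[2.] $LP(a\mu)=a\,LP(\mu)$ for $a\ge0$, and $LP(\mu)\ge\sum_i\mu_is_i$.
\item[3.] If an input $I$ has $t$ distinct sizes, then $LP(I)\le OPT(I)\le LP(I)+Kt$.
\end{itemize}
\end{lemma}
\begin{proof}
Add weight $d$ of size $1$ to $\nu$, at a cost of at most $Kd$.
Proceeding from the largest size, we can now match all the weight of $\mu$ to weight of
no smaller size. In each pattern of an optimal solution, replace every item by a random
item of $\mu$, or by nothing, in the proportions given by this matching.
No load increases, and the expected result is feasible for $\mu$.
This proves the first statement. In particular, merging entries of equal size does not
change the value.

The second statement holds because the program is homogeneous and each pattern costs at
least its load. For the third, every packing gives a feasible solution.
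Conversely, a basic optimal solution of the merged program has at most $t$ positive
variables, which we round up.
\end{proof}

We use Tarski's theorem~\cite{Tar51} in the following form.
Consider a first-order formula over the reals built from polynomial inequalities with
rational coefficients. One can compute an equivalent formula without quantifiers.
In particular, one can decide whether a formula without free variables is true.

\section{A lower bound for online GBP}

The following game models $N$ long batches of equal length.
The variable $y^t(p)$ is the number of bins with pattern $p$ after batch $t$, divided by
the length of a batch.

\begin{definition}\label{def:game}
In round $t=1,\ldots,N$ of the {\em $N$-round game}, the adversary names a size
$s_t\in[\frac1N,1]$. The packer answers with numbers $y^t(p)\ge0$ for the nonzero
$p\in\{0,\ldots,N\}^t$. It must have $y^t(p)=0$ if $p\cdot s>1$, and
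\begin{equation}\label{eq:moves}
\sum_{a=0}^N y^t(p,a)=y^{t-1}(p)\ \mbox{ for all nonzero } p\in\{0,\ldots,N\}^{t-1},
\qquad \sum_{p,a}a\,y^t(p,a)=1 .
\end{equation}
The second sum includes $p=0$, which stands for new bins.
A number $\rho$ is {\em achievable} if the packer has a strategy that guarantees
\begin{equation}\label{eq:win}
\sum_p y^t(p)\,c(p\cdot s)\le\rho\,LP(s_1,\ldots,s_t)\qquad\mbox{for all } t\le N .
\end{equation}
Let $\rho_N$ be the infimum of the achievable numbers, and let $R=\sup_N\rho_N$.
\end{definition}

By Eq.(\ref{eq:moves}), $\sum_p p_i\,y^t(p)=1$ for every $i\le t$.
Hence $y^t(p)\le1$, and $y^t$ is feasible for the linear program, so $\rho_N\ge1$.
Using only single-item patterns shows that $\rho_N\le KN$.

\begin{lemma}\label{lem:tarski}
Given $\beta$, $G$ and $N$, one can compute $\rho_N$ to any accuracy.
\end{lemma}
\begin{proof}
Eq.(\ref{eq:win}) says that its left side is at most $\rho$ times the cost of every
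feasible $z$. There are finitely many variables $z_p$, and $c$ is piecewise linear with
rational coefficients. For rational $\rho$, achievability is therefore a first-order
sentence beginning with $\forall s_1\exists y^1\cdots\forall s_N\exists y^N$.
We apply Tarski's theorem and binary search.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $0<\rho<\rho_N$, there is a finite set $F$ of rational sizes such that every
randomized online algorithm has asymptotic ratio above $\rho$ on inputs with sizes in $F$.
This holds already for inputs that consist of at most $N$ batches of equal length.
\end{theorem}
\begin{proof}
Fix $\rho'$ with $\rho<\rho'<\rho_N$.
A strategy specifies a number in $[0,1]$ for every sequence $s_1,\ldots,s_t$ and every $p$.
It is thus a point of a compact product space.
Each requirement for achieving $\rho'$ is a closed condition that involves one sequence
and its prefixes. These conditions have no common solution, so finitely many of them
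have none. Hence there is a finite $F_0\subset[\frac1N,1]$ such that $\rho'$ is not
achievable even against an adversary restricted to $F_0$.

For each multiset of at most $N$ elements of $F_0$, record whether its sum is at most $1$
or larger than $1$. Together with the bounds $\frac1N\le s\le1$, this is a finite system
of strict and non-strict rational linear inequalities, and rational points are dense in
its solution set. We can therefore move $F_0$ to a rational set $F$ without changing which
patterns fit, while the cost of each pattern changes by a factor of at most
$\sqrt{\rho'/\rho}$ in either direction.
A strategy achieving $\rho$ on $F$ would achieve $\rho'$ on $F_0$.
So $\rho$ is not achievable on $F$.

Suppose that $A$ has asymptotic ratio at most $\rho$ on the stated inputs.
For $s_1,\ldots,s_t\in F$, give it $k$ copies of $s_1$, then $k$ copies of $s_2$, and so on.
Let $y_k^t(p)$ be the expected number of bins with pattern $p$ after batch $t$, divided
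by $k$. Since $A$ is online, these numbers depend only on $s_1,\ldots,s_t$ and satisfy
Eq.(\ref{eq:moves}). By Lemma~\ref{lem:lp}, they satisfy Eq.(\ref{eq:win}) up to an error
that tends to $0$ as $k\to\infty$.
A limit point of the strategies $y_k$ achieves $\rho$ on $F$, a contradiction.
\end{proof}

Next Fit opens at most twice the total size plus one bins, so it pays at most
$K(2\,OPT+1)$. Theorem~\ref{thm:lower} then gives $R\le2K$.

\section{A matching algorithm for online GBP}

Fix a rational $\epsilon\in(0,1]$ and set
\begin{equation}\label{eq:par}
\delta=\frac1{\lceil30K^2/\epsilon\rceil},\qquad L=\delta^{-3},\qquad
Q=5L^{L+1},\qquad N=Q^4 .
\end{equation}
By Lemma~\ref{lem:tarski}, we can compute a rational $\rho$ with
$\rho_N<\rho\le\rho_N+\delta$. It is achievable, and $1\le\rho\le3K$.
We extend a strategy for the $N$-round game to more and more general inputs.
In Sections~4.1--4.3, the input arrives in batches of identical items of size at least
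$\frac1N$.

\subsection{Handling $N$ batches}

Let $P=(N+1)^N$ and $M=\lceil KN(N+1)P\rceil$.

\begin{lemma}\label{lem:player}
One can construct a deterministic polynomial-time online algorithm for at most $N$
batches of $M$ items each, whose cost after batches with sizes $s_1,\ldots,s_t$ is at most
\begin{equation}\label{eq:player}
M\big(\rho\,LP(s_1,\ldots,s_t)+1\big).
\end{equation}
\end{lemma}
\begin{proof}
We first show that Eq.(\ref{eq:player}) can be maintained.
Follow a strategy that achieves $\rho$, and keep exactly $\lfloor My^t(p)\rfloor$
{\em live} bins of each pattern $p$. For $p\ne0$, Eq.(\ref{eq:moves}) gives
$\sum_a\lfloor My^t(p,a)\rfloor\le\lfloor My^{t-1}(p)\rfloor$, so enough live bins are
available in round $t$. For $p=0$, we open new bins.
At most $P$ live bins are left over in total, and we retire them.
The live bins take between $M-NP$ and $M$ items of the batch.
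Each remaining item gets its own bin, which is also retired.
Over all rounds, at most $N(N+1)P$ bins are retired, and they cost at most $M$.
By Eq.(\ref{eq:win}), the live bins cost at most $M\rho\,LP(s_1,\ldots,s_t)$.

It remains to find such moves effectively.
A packing of $t\le N$ batches is described by its number of bins of each pattern, so there
are finitely many descriptions. For each of them, consider the statement that the packing
is feasible, obeys the bound~(\ref{eq:player}), and can be continued online within this
bound until round $N$. This is a first-order formula in $s_1,\ldots,s_t$.
We eliminate its quantifiers in advance.
The algorithm always moves to a packing whose formula is true, which only requires the
signs of finitely many fixed polynomials.
\end{proof}

A copy of this algorithm with its own bins is called a {\em player}.

\subsection{Handling a bounded number of batches}

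A player can take only $N$ batches. To serve a longer input, we share it among many
players and make sure that a typical player sees nearly the same distribution of sizes
as the whole input. Let $D=MQ^N$.

\begin{lemma}\label{lem:horizon}
Given a positive multiple $k$ of $Q$, a deterministic online algorithm packs any list $J$
of at most $Nk$ batches of $D$ items each at a cost of at most
\[
\rho\,LP(J)+\frac{5\rho K}{Q}\,NkD .
\]
\end{lemma}
\begin{proof}
Divide the input into {\em windows} of $k$ consecutive batches.
When a window is complete, sort its batches by size and cut them into $Q$ {\em classes}
of $k/Q$ batches, numbered $1,\ldots,Q$.

We use $kQ^N$ players. At the start of each window, they are split into $k$ groups of
$Q^N$ players. The $i$-th batch of the window is shared equally within the $i$-th group,
so each player receives $M$ identical items per window.
The {\em history} of a player is the sequence of the classes of the batches from which it
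was served in the complete windows.

We maintain that after $j$ windows, each history in $\{1,\ldots,Q\}^j$ is held by exactly
$kQ^{N-j}$ players. This is true for $j=0$.
For the next window, put $Q^{N-j}$ players of every history into every group.
Whatever sizes arrive, each class of that window corresponds to $k/Q$ groups.
Each extended history is then held by $kQ^{N-j-1}$ players, as required.

Suppose that $J$ has $j$ complete windows. The incomplete window adds at most $KkD$ to
the cost, so we may assume $j\ge1$.
Let $\mu$ consist of the items in the complete windows, each with weight $1/(kD)$.
Every class has weight $1/Q$ in $\mu$.
Choose a player uniformly at random, and let $\nu$ be the list of the $j$ sizes that it
received in these windows, with unit weights.
By the invariant, its $j$ classes are independent and uniform.

Order all $jQ$ classes by non-increasing largest size.
For $r=0,\ldots,Q$, let $Z_r$ be the number of the player's classes among the first $rj$
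in this order. This is a sum of $j$ independent indicators, with mean $rj/Q$ and variance
at most $N/4$. Since $N=Q^4$, the variable $Z=\sum_{r=1}^Q|Z_r-rj/Q|$ satisfies
\[
\mathbb E[Z]\le\frac{Q\sqrt N}2=\frac N{2Q}.
\]
Fix $\theta\ge0$, and let $a$ be the number of classes whose largest size exceeds $\theta$.
Then
\[
\nu(\theta)\le Z_{\lceil a/j\rceil}\le\frac{a+j}Q+Z .
\]
In each window, at most one of these $a$ classes contains a size that is at most $\theta$.
Hence $\mu(\theta)\ge(a-j)/Q$.
It follows that $\nu(\theta)\le\mu(\theta)+2N/Q+Z$ for all $\theta$ simultaneously, and
Lemma~\ref{lem:lp} gives
\[
\mathbb E[LP(\nu)]\le LP(\mu)+\frac{3KN}Q\le\frac{LP(J)}{kD}+\frac{3KN}Q .
\]
Sum Eq.(\ref{eq:player}) over all players and use $kQ^NM=kD$.
Together with the incomplete window, the cost is at most
\[
\rho\,LP(J)+kD\Big(\frac{3\rho KN}Q+1+K\Big)\le\rho\,LP(J)+\frac{5\rho K}Q\,NkD .
\]
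\end{proof}

\subsection{Handling any number of batches}

When the length is unknown, we restart the previous algorithm with growing bounds.
A restart is harmful only if the input ends soon after it.
As in the shifting technique~\cite{HM85}, we limit this loss by staggering the restarts.
Let $B=LD$.

\begin{lemma}\label{lem:tracks}
A deterministic online algorithm packs any list $J$ of batches of $B$ items each at a cost
of at most
\[
\rho\,LP(J)+\frac{3\rho K}L\,|J|+5\rho KNB ,
\]
where $|J|$ is the number of items.
\end{lemma}
\begin{proof}
We use $L$ {\em tracks} $u=0,\ldots,L-1$, each receiving $D$ items of every batch.
For every $e\ge0$ with $e\equiv u\pmod L$, track $u$ abandons its bins after batch number
$L^e$. This divides the track into {\em runs} of known lengths.
Each run is packed by Lemma~\ref{lem:horizon}, with the least multiple $k$ of $Q$ for which
$Nk$ is at least the length of the run.

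Let $J$ have $n\ge1$ batches, where $L^g\le n<L^{g+1}$.
The track with $u\equiv g\pmod L$ pays at most $KDn$.
In any other track, at most $n/L$ batches precede the current run, and they cost at most
$KDn/L$. The current run has length at most $L^Ln$, so $Nk\le L^Ln+NQ$.
By Lemma~\ref{lem:lp}, the items of this run have $LP$ value at most $LP(J)/L$.
As $Q=5L^{L+1}$, the track pays at most
\[
\frac{KDn}L+\frac{\rho\,LP(J)}L+\frac{\rho KDn}L+5\rho KND .
\]
Summing over the tracks and using $Dn=|J|/L$ and $\rho\ge1$ proves the bound.
\end{proof}

\subsection{Handling arbitrary items}

We now transform an arbitrary input $I$, online, into a list of batches.

Call an item {\em tiny} if its size is less than $\delta^2$.
Tiny items are packed by Next Fit into {\em containers} of capacity $\delta$.
A container is passed on as an item of size $\delta$ at the moment it is opened.
Let $I'$ be the resulting list of containers and non-tiny items.

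\begin{lemma}\label{lem:tiny}
$LP(I')\le(1+3K\delta)OPT(I)+K$.
\end{lemma}
\begin{proof}
Let $V$ be the total size of the tiny items, and let an optimal packing use $m$ bins.
Then $V\le m\le OPT(I)$, and there are at most $V/(\delta-\delta^2)+1$ containers.
If the tiny items in a bin have total size $v$, replace them by at most
$\lfloor v/\delta\rfloor$ containers. The number of containers that remain is at most
\[
\frac V{\delta-\delta^2}+1-\Big(\frac V\delta-m\Big)=\frac V{1-\delta}+m+1\le3\,OPT(I)+1 .
\]
The pattern with $1/\delta$ containers covers them at a cost of at most $K\delta$ each.
\end{proof}

Next, each item of $I'$ receives a {\em label} that is at least its size.
Containers get the label $\delta$. For the other items, we use a dyadic tree that is
refined where items are frequent, an idea familiar from quantile summaries~\cite{SBA04}.
The root is $(0,1]$, and the children of an interval are its two halves, open on the left.
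Each node $v$ remembers the size $e_v$ of the first item that visits it.
Let $H=4BL$. An item of size $s$ starts at the root and acts as follows at a node $v$.
\begin{itemize}
\item[1.] If $s=e_v$, which includes the first visit to $v$, its label is $s$.
\item[2.] Otherwise, if $v$ has {\em rounded} fewer than $H$ items so far, then $v$ rounds
this item: its label is the right endpoint of $v$.
\item[3.] Otherwise, the item moves to the child of $v$ that contains $s$.
\end{itemize}
The item then occupies an unused {\em slot} whose size equals its label.
If there is none, we first issue a batch of $B$ such slots.
Let $J$ be the list of all slots issued. Its sizes are at least $\delta^2\ge\frac1N$.

\begin{lemma}\label{lem:label}
If distinct sizes of non-tiny items of $I$ differ by at least $2^{-b}$, where $b$ is a
positive integer, then
\[
LP(J)\le(1+K\delta)LP(I')+K(3B+bH).
\]
\end{lemma}
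\begin{proof}
Let $n=|I'|$. A node other than the root is visited only after its parent has rounded $H$
items. So at most $1+2n/H$ nodes are visited, and at most $3+4n/H$ labels occur.
Each label has fewer than $B$ unused slots, which gives at most $3B+n/L$ unused slots.

Fix $\theta\ge0$. An item whose size is at most $\theta$ and whose label exceeds $\theta$
was rounded by a node that contains $\theta$.
A node $v$ that rounds an item of size $s$ contains the two distinct sizes $s$ and $e_v$,
so its depth is less than $b$. There are therefore at most $bH$ such items, and
\[
J(\theta)\le I'(\theta)+\frac nL+3B+bH .
\]
Finally, $n/L=\delta^3n\le\delta\,LP(I')$, because all sizes in $I'$ are at least
$\delta^2$. The claim follows from Lemma~\ref{lem:lp}.
\end{proof}

\subsection{The complete algorithm}

The algorithm $A_\epsilon$ forms $I'$ and $J$ as the items arrive.
Each batch of slots is packed by Lemma~\ref{lem:tracks} as soon as it is issued.
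Each item goes to the bin that holds its slot, or the slot of its container.
The resulting packing is feasible and costs no more than the packing of $J$.

\begin{theorem}\label{thm:upper}
The deterministic online algorithm $A_\epsilon$ can be constructed from $\beta$, $G$ and
$\epsilon$, and it runs in polynomial time when these are fixed.
With $N$ as in Eq.(\ref{eq:par}), there is a constant $C=C(\beta,G,\epsilon)$ such that
every input $I$ satisfies
\[
A_\epsilon(I)\le(\rho_N+\epsilon)OPT(I)+C\,b(I)\le(R+\epsilon)OPT(I)+C\,b(I).
\]
Here $b(I)$ may be replaced by the precision of the items of size at least $\delta^2$.
\end{theorem}
\begin{proof}
Since $|J|/L\le\delta\,LP(J)$, Lemma~\ref{lem:tracks} bounds the cost by
$\rho(1+3K\delta)LP(J)+5\rho KNB$.
By Lemmas~\ref{lem:tiny} and~\ref{lem:label}, this is at most
\[
\rho(1+3K\delta)^2(1+K\delta)\,OPT(I)+Cb
\]
for a suitable $C$, with $b$ as in Lemma~\ref{lem:label}.
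As $K\delta\le\frac1{30}$ and $\rho\le3K$, the coefficient of $OPT(I)$ is at most
\[
\rho(1+8K\delta)\le\rho_N+\delta+24K^2\delta\le\rho_N+\epsilon .
\]
After $n$ items, the numbers of visited nodes, slots and players are $O(n)$, and the
endpoints of the visited nodes have $O(n)$ bits.
Together with Lemma~\ref{lem:player}, this gives a polynomial running time.
\end{proof}

\begin{theorem}\label{thm:compute}
With $N$ as in Eq.(\ref{eq:par}), we have $\rho_N\le R\le\rho_N+\epsilon$.
Hence $R$ can be computed to any accuracy from $\beta$ and $G$.

Moreover, let $w$ be any function with $w(x)\to\infty$ and $w(x)=o(x)$.
On the inputs with $b(I)\le w(OPT(I))$, the optimal deterministic ratio and the optimal
randomized ratio both equal $R$.
\end{theorem}
\begin{proof}
Let $0<\rho'<R$. Applied to a suitable number of rounds, Theorem~\ref{thm:lower} gives a
finite set of sizes on which every algorithm has asymptotic ratio above $\rho'$.
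Inputs with these sizes have bounded precision, so $A_\epsilon$ has asymptotic ratio at
most $\rho_N+\epsilon$ on them. Thus $\rho'<\rho_N+\epsilon$, which proves
$R\le\rho_N+\epsilon$. Computability follows from Lemma~\ref{lem:tarski}.

The same inputs satisfy $b(I)\le w(OPT(I))$ once $OPT(I)$ is large, so both optimal ratios
are at least $R$. By Theorem~\ref{thm:upper}, both are at most $R$.
\end{proof}

\section{Unrestricted sizes when $\beta G\ge1$ and $\beta(1-G)>1$}

In this range, $\lambda=G+\frac1\beta$ is less than $1$.
We show that it does not pay to combine items beyond the load $\lambda$.
This leaves room to round the sizes to a fixed grid.

\begin{lemma}\label{lem:slack}
Every input $I$ has a packing of cost at most $OPT(I)+1$ in which each bin has load at
most $\lambda$ or contains a single item.
\end{lemma}
\begin{proof}
Start from an optimal packing. While some bin has at least two items and load $x>\lambda$,
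remove its smallest item, of size $u\le x/2$.
This saves $\beta\min\{u,x-G\}$, where $x-G>\frac1\beta$.

If $u\ge\frac1\beta$, put the item into its own bin.
When $u\le G$, this bin costs $1$ and the saving is at least $1$.
When $u>G$, we have $x-G>u$, so the saving is $\beta u\ge1+\beta(u-G)=c(u)$.

If $u<\frac1\beta$, the saving is $\beta u$, and we set the item aside.
At the end, these items are put into new bins one by one, and a bin is closed once its
load reaches $G$. A closed bin has load $x\in[G,\lambda)$ and costs
$1+\beta(x-G)\le\beta x$, which the savings cover.
At most one bin is not closed, and it costs $1$.
\end{proof}

\begin{theorem}\label{thm:soft}
Suppose that $\beta G\ge1$ and $\beta(1-G)>1$.
For every $\epsilon>0$, one can construct a deterministic polynomial-time online algorithm
of cost at most $(R+\epsilon)OPT(I)+C'$ on every input $I$, where
$C'=C'(\beta,G,\epsilon)$. Hence the optimal deterministic and randomized ratios over all
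inputs both equal $R$.
\end{theorem}
\begin{proof}
We may assume that $\epsilon\le1$ is rational. Let $\delta$ be the parameter of
$A_{\epsilon/2}$, and put
\[
\xi=\min\Big\{1-\lambda,\frac\epsilon{6K^2}\Big\},\qquad
\gamma=\frac1{\lceil1/(\xi\delta^2)\rceil}.
\]
Round each size of at least $\delta^2$ up to a multiple of $\gamma$, and run
$A_{\epsilon/2}$ on the rounded input $\hat I$.
The precision of its non-tiny items is bounded by a constant.

A bin holds at most $\delta^{-2}$ rounded items, so each load in the packing of
Lemma~\ref{lem:slack} grows by at most $\xi$.
Bins with several items remain feasible because $\xi\le1-\lambda$.
Single items remain feasible because $1/\gamma$ is an integer.
Therefore $OPT(\hat I)\le(1+\beta\xi)(OPT(I)+1)$.
Since $R+\frac\epsilon2\le3K$, we have $(R+\frac\epsilon2)(1+\beta\xi)\le R+\epsilon$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} complete the proof.
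\end{proof}

\section{An $(\alpha(\beta,G)+\epsilon)$-approximation for offline GBP}

We use the following result of Gong and Mumey~\cite[Sections~3 and~4]{GM26}:
for every fixed $\eta>0$, a packing of cost at most $(1+\eta)OPT(I)+1$ can be found in
polynomial time. Note that $\alpha(\beta,G)=1+\frac1{2c(1)}$.

\begin{theorem}\label{thm:offline}
For fixed $\beta$, $G$ and $\epsilon>0$, offline GBP has a polynomial-time algorithm with
absolute approximation ratio $\alpha(\beta,G)+\epsilon$.
\end{theorem}
\begin{proof}
Fix a small rational $\eta>0$. We compute several packings and return the cheapest
feasible one. If $OPT(I)\ge2c(1-\eta)$, the packing of~\cite{GM26} has ratio at most
$1+\eta+\frac1{2c(1-\eta)}$, which tends to $\alpha(\beta,G)$ as $\eta\to0$.

Otherwise, an optimal packing has $m<2K$ bins, and at most one of them has load at least
$1-\eta$. The case $m=1$ is covered by trying a single bin.
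If $m\ge2$, we may assume that bin $m$ has load less than $1-\eta$.
Call an item {\em small} if its size is at most $\eta'=\eta/(4K)$.
At most $2K/\eta'$ items are not small.
We enumerate $m$, the placement of these items, and the total size of the small items in
each bin, rounded down to a multiple of $\eta'$. The number of choices is constant.

Fill bins $1,\ldots,m-1$ greedily with small items without exceeding the guessed totals,
and put the remaining small items into bin $m$.
For the correct choice, none of the first $m-1$ loads exceeds its value in the optimal
packing. If any small item remains, each of these loads falls short by less than $2\eta'$.
The load of bin $m$ thus grows by less than $2m\eta'<\eta$.
The packing is feasible, and its cost is at most $OPT(I)+\beta\eta\le(1+\beta\eta)OPT(I)$.
\end{proof}

\section{Conclusions}

For fixed rational $\beta$ and $G$, the computable number $R(\beta,G)$ is the optimal
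asymptotic ratio of online GBP on inputs of sublinear precision.
It is the optimal ratio on all inputs when $\beta G\ge1$ and $\beta(1-G)>1$.
Offline, the threshold for absolute approximation is $\alpha(\beta,G)$ unless P=NP.

Two questions remain. First, we do not know whether unrestricted precision raises the
optimal ratio outside the range of Section~5.
For BP, this asks whether adaptive constructions such as that of~\cite{BBD21} are stronger
than all constructions from finitely many sizes.
Second, our game has $2^{\mathrm{poly}(K/\epsilon)}$ rounds and is solved by quantifier
elimination. A much smaller game would be needed to obtain numerical values of $R$.

\end{document}
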